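# Pessimism beyond Linear Models: A Cube-Root Law for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost, in data and computation together, of offline reinforcement learning (RL) under single-policy concentrability when rewards and transitions come from a softmax with logits in $[-B,B]$. Posteriors in this model are log-concave, so one might expect the pessimistic posterior sampling of [PSL24] to be efficient. We show that it needs $e^{\Omega(B)}$ episodes, as does every method that sees only logged features and outcomes. Our main result is a one-pass gradient algorithm that needs only $\exp(\tilde{\mathcal O}(B^{1/3}))$ episodes and planning calls. It works at any horizon, does not know the behavior policy, and competes with every covered policy. Its sample size does not depend on the feature dimension or on the numbers of states and actions. The exponent $1/3$ is optimal for all algorithms under the near-exponential hardness of learning with errors, and unconditionally for statistical query algorithms. For binary outcomes and a link with tail $e^{-|u|^p}$, the optimal exponent under the same assumption is $p/(2p+1)$.

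## 1 Introduction

An offline learner must choose a policy from a fixed log of episodes. The standard goal is to compete with every policy that the log covers, and the standard tool is pessimism. For general model classes, optimizing against the worst plausible model reaches this goal with few samples [US21; XCJ+21], but the optimization is non-convex. For linear models, a pointwise lower confidence bound reaches it in polynomial time [JYW21].

Pessimistic posterior sampling (PPS) [PSL24] was proposed to carry tractability further. It draws posterior samples by Langevin Monte Carlo and acts on their pointwise minimum, a recipe that can be run with any differentiable model. Its guarantees, however, cover only models that are linear or well approximated by their tangent model. This leaves a basic question open: *when the posterior is easy to sample but the model is far from linear, how much does pessimism cost?*

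We answer it for the softmax, which includes logistic bandits and multinomial logistic MDPs [HO23]. With logits in $[-B,B]$, the curvature of the likelihood can be as small as $e^{-\Theta(B)}$. The resulting exponential factor is a central concern in online logistic bandits [FACF20], and it multiplies the error of pessimistic maximum likelihood offline [ZJJ23]. Approximating the sigmoid by a kernel also costs time exponential in $B$ [SSS11]. Searching the version space avoids the factor in the sample size, but takes time exponential in the dimension. We know of no earlier offline algorithm with total cost $e^{o(B)}$ in high dimensions.

**Summary of Contributions and Results.**

- We give an algorithm, Lifted Pessimism, that uses $\exp(\tilde{\mathcal O}(B^{1/3}))$ episodes and planning calls (Theorem 1). This is our main result.
- We show that PPS needs $e^{\Omega(B)}$ episodes for every prior, temperature and ensemble size (Theorem 2). No sharper analysis of it could therefore give Theorem 1.
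- We show that the exponent $1/3$ is optimal (Theorems 3 and 4). The cryptographic bound holds even for uniformly random logging.
- We determine how the exponent depends on the tail of the link function (Theorem 5). For the probit link it is $2/5$.

**Sources of the techniques.** Fitting a nonlinear model and then handling uncertainty in an auxiliary linear model follows [PSL24]. Planning with a penalty that dominates the model error follows [YTY+20], and adversarial training against the planner appears in [RLH22]. One-sided Chebyshev approximation comes from reliable learning [KT14]. Splitting inputs by the fitted prediction is due to [KK21], and polynomial certificates for covariate shift appear in [GSSV24].

On their own, these tools suggest the exponent $1/2$. The step to $1/3$ is the observation that $K$ episodes certify a logit margin of order $\ln K$, which lowers the required degree.

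Our lower bounds adapt the quadratic encoding of Regev's cryptosystem [Reg09] in [KS09] and the parity argument of [Kea98], with the norm accounted for tightly. Subexponential algorithms for learning polyhedra, with an exponent that depends on the dimension, are given in [PV26]. A cryptographic separation of online RL from regression is given in [GMR24].

## 2 Preliminaries

### 2.1 Episodic softmax MDPs

The state and action spaces are finite but may be arbitrarily large, and the horizon is $H$. Write $x=(h,s,a)$. At $x$, the environment draws an outcome $y$ from a set of size $U\ge2$ according to $P_{\theta^*}$, where

$$P_\theta(y\mid x)\propto\exp\langle\theta,\phi(x,y)\rangle .$$

The reward $r(x,y)\in[0,1]$ and the next state are known functions of $(x,y)$. The features $\phi(x,y)\in\mathbb R^d$ are known and have norm at most 1. The initial distribution and $\theta^*$ are unknown. For known $1\le B\le R$, we assume

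$$\|\theta^*\|\le R,\qquad |\langle\theta^*,\phi(x,y)\rangle|\le B\quad\text{for all }(x,y).$$

**Data collection.** The learner receives $K$ independent episodes $(x_h^k,y_h^k)_{h\in[H]}$ generated by an unknown policy $\mu$.

**Additional notations.** Let $J(\pi;f)=\mathbb E_\pi\sum_hf(x_h,y_h)$ in the true MDP, and let $\mathrm{SubOpt}_\pi(\tilde\pi)=J(\pi;r)-J(\tilde\pi;r)$. Let $d_h^\pi$ be the law of $x_h$ under $\pi$, and let $\|f\|_\mu^2=\mathbb E_\mu\sum_hf(x_h)^2$. Projection onto the centered ball of radius $\rho$ is $\Pi_\rho$. We put $K'=\lfloor K/2\rfloor$.

### 2.2 Planning

Even a known MDP can be expensive to solve, so we count planning separately. A *planning call* takes a known model and a bounded reward function, and returns an optimal Markov policy with a fixed tie-breaking rule.

Let $\Gamma$ be the largest number of pairs $(x,y)$ reachable from one initial state. Backward induction runs the optimal policy for one episode using $\mathcal O(\Gamma)$ evaluations of the model and the reward. In a contextual bandit, $\Gamma=|\mathcal A|U$, however many contexts there are. An algorithm's running time includes training and executing its output for one episode.

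## 3 Lifted Pessimism for Offline Reinforcement Learning

### 3.1 The auxiliary linear model

Fix a fitted parameter $\hat\theta$ with $\|\hat\theta\|\le R$, a margin $t$ and a degree $n$. At $x$, let $\hat y$ be a most likely outcome under $\hat\theta$, and set

$$\psi_y=\frac{\phi(x,\hat y)-\phi(x,y)}2,\qquad \hat u_y=2\langle\hat\theta,\psi_y\rangle\in[0,2R],\qquad v_y=\frac1{\sqrt3}\Big(\psi_y,\frac{\hat u_y}{2R},1\Big).$$

Call $y$ *visible* if $\hat u_y\le3t$, and *rare* otherwise. With $\Upsilon(v)=(v^{\otimes i})_{i=0}^{2n}$, define

$$\Psi(x)=\frac1{U\sqrt{2n+1}}\Big(\sum_{y\text{ visible}}\Upsilon(v_y),\ \sum_{y\text{ rare}}\Upsilon(v_y)\Big),\qquad g_w(x)=\langle w,\Psi(x)\rangle .$$

Since $\|v_y\|\le1$, we have $\|\Psi(x)\|\le1$. The tensors are never formed, because $\langle\Upsilon(v),\Upsilon(v')\rangle=\sum_{i=0}^{2n}\langle v,v'\rangle^i$.

### 3.2 The algorithm

**Algorithm 1: Lifted Pessimism.** The parameters are $\alpha,t,n,W$. The step sizes are $\eta_1=R/(2H\sqrt{K'})$ and $\eta_2=\alpha/(3H\sqrt{K'})$.

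*Phase I: fit the model.*

1. Set $\theta_1=0$. For $k=1,\dots,K'$, let
$$\theta_{k+1}=\Pi_R\Big(\theta_k+\eta_1\sum_h\nabla_\theta\ln P_{\theta_k}(y_h^k\mid x_h^k)\Big).$$
2. Set $\hat\theta=\frac1{K'}\sum_{k\le K'}\theta_k$ and define $\Psi$ from it.

*Phase II: learn the penalty.* Set $w_1=0$. For $k=1,\dots,K'$:

3. Plan in $P_{\hat\theta}$ with reward $r-g_{w_k}$ to obtain $\pi_k$.
4. Simulate $\pi_k$ in $P_{\hat\theta}$ from the initial state of episode $K'+k$, obtaining $\tilde x_1,\dots,\tilde x_H$.
5. Writing $x_h=x_h^{K'+k}$, set
$$D_k=\sum_h\Big(\frac2\alpha g_{w_k}(x_h)\Psi(x_h)-\Psi(\tilde x_h)\Big),\qquad w_{k+1}=\Pi_W(w_k-\eta_2D_k).$$

*Output:* the policy $\tilde\pi$ that draws $k\in[K']$ uniformly and follows $\pi_k$.

Let $\hat J$ be the analogue of $J$ with $\hat\theta$ in place of $\theta^*$. Phase II is stochastic descent on the convex potential

$$\max_\pi\hat J(\pi;r-g_w)+\|g_w\|_\mu^2/\alpha .$$

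It raises the penalty where the planner goes and keeps it small on the data. The Gibbs measure of this potential is a posterior with a pessimistic prior, in the spirit of [NTA23]. We run the dynamics at zero temperature, since Langevin noise is not needed.

## 4 Theoretical Analysis

**Definition 1** (Single-policy concentrability). $C_\pi=\sup_{h,x}d_h^\pi(x)/d_h^\mu(x)$, with $0/0=0$. Note that $C_\pi\ge1$.

### 4.1 Guarantees of Lifted Pessimism

**Theorem 1.** *Fix $\epsilon,\delta\in(0,1)$ and set*

$$\alpha=\frac{\epsilon}{4H^3U^2},\quad \ell=\ln\frac1\alpha,\quad t=n=\big\lceil\max\{(B\ell^2)^{1/3},\ell\}\big\rceil,\quad L=\Big(\frac{eR}B\Big)^n,\quad W=L^8 .$$

*If $K'\ge L^{64}\ln(4/\delta)$, then with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{SubOpt}_\pi(\tilde\pi)\le C_\pi\,\epsilon\qquad\text{for every policy }\pi .$$

*It makes $K'$ planning calls. With backward induction as the planner, it uses $\mathrm{poly}(K,d,\Gamma)$ arithmetic operations.*

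**Interpretation.** For $R=B$, the required number of episodes is

$$\exp\Big(\mathcal O\big(B^{1/3}\ln^{2/3}(HU/\epsilon)\big)\Big)\cdot\mathrm{poly}(HU/\epsilon)\cdot\ln(4/\delta).$$

A larger norm bound multiplies the exponent only by $\ln(eR/B)$. Neither $d$ nor an effective dimension appears. The logits may therefore be linear in the neural tangent features of an arbitrarily wide network.

**Why a cube root.** With $e^{\mathcal O(t)}$ episodes, visible outcomes are estimated accurately on almost all logged inputs. On those inputs, rare outcomes are known to have a true logit gap of at least $2t$.

A rare outcome matters only where its true gap falls below $t$. A polynomial of degree about $\sqrt{B/t}$ separates $[2t,2B]$ from $(-\infty,t]$, and learning a penalty of that degree costs $\exp(\tilde{\mathcal O}(\sqrt{B/t}))$. The two costs balance at $t=B^{1/3}$. The polynomial only needs to *dominate* the model error, and it may be enormous away from the data.

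### 4.2 Limits of pessimistic posterior sampling

All lower bounds below use two actions and $R=B$. For $H=1$, call an algorithm *logged-only* if its output depends on the data only through the vectors $\phi(x^k,\cdot)$ and the outcomes $y^k$.

PPS over the softmax model is logged-only, for any fixed prior, temperature and ensemble size. So are its tangent-model variant and pointwise confidence bounds on $\theta^*$. Algorithm 1 is not, because it also examines actions that were not taken.

**Theorem 2.** *For every logged-only algorithm there is an instance with $H=1$, $U=2$ and $d=\lceil B\rceil+1$ on which*

$$\mathbb E\,\mathrm{SubOpt}_\mu(\tilde\pi)\ge\tfrac12-5Ke^{-B/32}.$$

The comparator here is $\mu$ itself, for which $C_\mu=1$.

### 4.3 Optimality of the exponent

**Assumption 4.1** (Near-exponential hardness of LWE). *There are an even modulus $q\le\mathrm{poly}(N)$ and a noise law on the integers in $[-q/8,q/8]$ with the following property. Let $\mathbf s$ be uniform in $\{0,1\}^N$. For every $\gamma>0$, no algorithm with running time $\exp(N^{1-\gamma})$ distinguishes, with constant advantage for all large $N$, samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+\text{noise}\bmod q)$ with uniform $\mathbf a\in\mathbb Z_q^N$ from uniform samples in $\mathbb Z_q^{N+1}$.*

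For suitable Gaussian noise, binary-secret LWE is at least as hard as standard LWE in dimension $\Theta(N/\log N)$ [BLP+13]. The best attack we know of takes time $\exp(\Theta(N/\log\log N))$ [KF15].

**Theorem 3.** *Suppose Assumption 4.1 holds. Let $0<\gamma_1\le\gamma_2$ satisfy $\gamma_1+2\gamma_2<1$. No algorithm using $\exp(B^{\gamma_1})$ episodes and time $\exp(B^{\gamma_2})$ achieves any of the following for all large $B$, even on instances with $d,H,U,\Gamma\le\mathrm{poly}(B)$.*

1. *$\mathbb E\,\mathrm{SubOpt}_\mu\le c$ whenever $H=1$, for a constant $c<1/2$.*
2. *$\mathbb E\,\mathrm{SubOpt}_\mu\le1/B$ whenever $H=1$ and $U=2$.*
3. *$\mathbb E\,\mathrm{SubOpt}_\pi\le c$ whenever $\mu$ is the uniform policy and $C_\pi\le4H$, for a constant $c<1/4$.*

Taking $\gamma_1=\gamma_2<1/3$ matches Theorem 1. Thus, when the other parameters are polynomial in $B$, **the optimal running time is $\exp(B^{1/3\pm o(1)})$** under Assumption 4.1.

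Fitting and planning are easy on these instances. In parts 1 and 2, online learning is easy as well: play uniformly, run Phase I and act greedily (see Lemma B.1).

A *statistical query* of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of an episode, up to an adversarial error of at most $\tau$. The next bound needs no assumption.

**Theorem 4.** *There is $c>0$ such that, for all large $B$, no algorithm that accesses the data through $\exp(cB^{1/3})$ statistical queries of tolerance $\exp(-cB^{1/3})$ has $\mathbb E\,\mathrm{SubOpt}_\mu\le1/B$ on all instances with $H=1$ and $U=2$.*

### 4.4 Other link functions

For $p\ge1$, let $\sigma_p$ be the distribution function with density proportional to $e^{-|u|^p}$. Consider two outcomes $y,y'$ with

$$P_\theta(y\mid x)=\sigma_p\big(\langle\theta,\phi(x,y)-\phi(x,y')\rangle\big).$$

**Theorem 5.** *In this model, with the Phase I gradient given in Appendix E, Theorem 1 holds with*

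$$t=\max\{(B\ell^2)^{1/(2p+1)},\ell^{1/p}\},\qquad n=\lceil(4t)^p\rceil .$$

*So $\exp(\tilde{\mathcal O}(B^{p/(2p+1)}))$ episodes and planning calls suffice for fixed $p$. Under Assumption 4.1, if $\gamma<p/(2p+1)$, then no algorithm with time $\exp(B^\gamma)$ has $\mathbb E\,\mathrm{SubOpt}_\mu\le1/B$ on all instances with $H=1$ and $d\le B$, for all large $B$.*

## 5 Conclusion and Discussion

**Conclusion.** In softmax models, taking the minimum of posterior samples costs $e^{\Omega(B)}$. Keeping the two-phase design of [PSL24], but enlarging the auxiliary model and training it against the planner, lowers the cost to $\exp(\tilde{\mathcal O}(B^{1/3}))$. Our lower bounds match this exponent.

**Remaining gaps.** The result identifies a growth rate, and its constants are far from practical. For fixed $B$ and $\epsilon\to0$, curvature-based bounds are better. We do not know the optimal power of $\ln(1/\epsilon)$ in the exponent. We also assume independent episodes, whereas [PSL24] allows adaptive collection.

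## References

- [BLP+13] Brakerski, Langlois, Peikert, Regev, Stehlé. Classical hardness of learning with errors. STOC 2013.
- [FACF20] Faury, Abeille, Calauzènes, Fercoq. Improved optimistic algorithms for logistic bandits. ICML 2020.
- [GMR24] Golowich, Moitra, Rohatgi. Exploration is harder than prediction. FOCS 2024.
- [GSSV24] Goel, Shetty, Stavropoulos, Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. NeurIPS 2024.
- [HO23] Hwang, Oh. Model-based reinforcement learning with multinomial logistic function approximation. AAAI 2023.
- [JYW21] Jin, Yang, Wang. Is pessimism provably efficient for offline RL? ICML 2021.
- [Kea98] Kearns. Efficient noise-tolerant learning from statistical queries. JACM 1998.
- [KF15] Kirchner, Fouque. An improved BKW algorithm for LWE with applications to cryptography and lattices. CRYPTO 2015.
- [KK21] Kalai, Kanade. Efficient learning with arbitrary covariate shift. ALT 2021.
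- [KS09] Klivans, Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS 2009.
- [KT14] Kanade, Thaler. Distribution-independent reliable learning. COLT 2014.
- [NTA23] Nguyen-Tang, Arora. On sample-efficient offline reinforcement learning: data diversity, posterior sampling, and beyond. NeurIPS 2023.
- [PSL24] Posterior sampling via Langevin Monte Carlo for offline reinforcement learning. Manuscript, 2024.
- [PV26] Patel, Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.
- [Reg09] Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM 2009.
- [RLH22] Rigter, Lacerda, Hawes. RAMBO-RL: robust adversarial model-based offline reinforcement learning. NeurIPS 2022.
- [SSS11] Shalev-Shwartz, Shamir, Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput. 2011.
- [US21] Uehara, Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR 2022.
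- [XCJ+21] Xie, Cheng, Jiang, Mineiro, Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS 2021.
- [YTY+20] Yu et al. MOPO: model-based offline policy optimization. NeurIPS 2020.
- [ZJJ23] Zhu, Jordan, Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. ICML 2023.

# Appendices

## Appendix A: Preliminaries and Supporting Lemmas

Let $\zeta=\sqrt{\ln(4/\delta)/K'}$. Let $\Delta(x)$ be the total variation distance between $P_{\theta^*}(\cdot\mid x)$ and $P_{\hat\theta}(\cdot\mid x)$.

**Lemma A.1** (Projected stochastic descent). *Let $w_1=0$ and $w_{k+1}=\Pi_\rho(w_k-\eta D_k)$, where $\|D_k\|\le G$ and $\eta=\rho/(G\sqrt{K'})$. Let $\bar D_k$ be the mean of $D_k$ given the past. For fixed $\|w\|\le\rho$, with probability at least $1-\delta/2$,*

$$\frac1{K'}\sum_k\langle\bar D_k,w_k-w\rangle\le4\rho G\zeta .$$

*Proof.* We have

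$$\|w_{k+1}-w\|^2\le\|w_k-w\|^2-2\eta\langle D_k,w_k-w\rangle+\eta^2G^2 .$$

Summing gives $\sum_k\langle D_k,w_k-w\rangle\le\rho G\sqrt{K'}$. Each summand lies in $[-2\rho G,2\rho G]$. By the Azuma–Hoeffding inequality, passing to conditional means adds at most $2\sqrt2\,\rho GK'\zeta$. Finally, $1/\sqrt{K'}\le\zeta$ and $1+2\sqrt2<4$. ∎

**Lemma A.2** (Simulation). *If $\sum_hf(x_h,y_h)$ always lies in an interval of length $M$, then*

$$|J(\pi;f)-\hat J(\pi;f)|\le M\min\{J(\pi;\Delta),\hat J(\pi;\Delta)\}.$$

*Proof.* Run both models with the same initial state and action randomness. Couple the outcomes maximally until they first differ. This happens at step $h$ with probability $\mathbb E[\mathbb 1\{\text{no earlier difference}\}\Delta(x_h)]$, which is at most the mean of $\Delta(x_h)$ in either model. Sum over $h$. ∎

**Lemma A.3** (One-sided polynomial). *Let $\bar B=\max\{B,t\}$ and suppose $n\sqrt{t/\bar B}\ge\ell\ge2$. With $T_n$ the Chebyshev polynomial of degree $n$, define*

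$$F(u)=\frac{T_n\big(1+(2t-u)/\bar B\big)^2}{T_n(1+t/\bar B)^2}.$$

*Then $F\ge0$ everywhere, $F\ge1$ on $(-\infty,t]$, and $F\le e^{-\ell}$ on $[2t,2B]$. The absolute values of the coefficients of $T_n^2$ sum to at most $6^n$.*

*Proof.* On $[1,\infty)$, $T_n$ is increasing and at least 1. This gives $F\ge1$ for $u\le t$.

For $u\in[2t,2B]$, the argument in the numerator lies in $[-1,1]$, where $|T_n|\le1$. For $z=t/\bar B\le1$,

$$T_n(1+z)\ge\tfrac12(1+\sqrt{2z})^n\ge\tfrac12e^{0.88\,n\sqrt z},$$

by concavity of the logarithm and $\ln(1+\sqrt2)>0.88$. Hence $F(u)\le4e^{-1.76\ell}\le e^{-\ell}$.

The recurrence $T_{i+1}(z)=2zT_i(z)-T_{i-1}(z)$ bounds the absolute coefficient sum of $T_n$ by $(1+\sqrt2)^n$, and $(1+\sqrt2)^2<6$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Preparation

The parameters satisfy $n\ge\ell\ge\ln16$ and the hypothesis of Lemma A.3. Also $B\le n^3/4\le e^n$. Therefore

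$$\max\{16H^3,\,8U,\,HU\}\le1/\alpha\le e^n\le L,\qquad R\le L,\qquad\zeta\le L^{-32}.\tag{1}$$

**Lemma B.1.** *With probability at least $1-\delta/2$, we have $\|\Delta\|_\mu^2\le16RH\zeta\le L^2\zeta$.*

*Proof.* The function

$$\mathcal E(\theta)=\mathbb E_\mu\sum_h\mathrm{KL}\big(P_{\theta^*}(\cdot\mid x_h)\,\|\,P_\theta(\cdot\mid x_h)\big)$$

is convex and vanishes at $\theta^*$. Phase I descends along unbiased gradients of $\mathcal E$ with norm at most $2H$. Convexity and Lemma A.1 give $\mathcal E(\hat\theta)\le8RH\zeta$. Apply Pinsker's inequality and (1). ∎

The next lemma is the core of the proof. It finds a penalty in the auxiliary model that dominates the model error everywhere and is small wherever the fit is very accurate.

**Lemma B.2** (Certificate). *Let $\varrho=\alpha^2e^{-3n}/(8U)$. There is a vector $w^*$ such that $g^*=g_{w^*}$ satisfies:*

- *(a) $\|w^*\|\le W$ and $0\le g^*\le W$;*
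- *(b) $H\Delta(x)\le g^*(x)+2HU\alpha$ for every $x$;*
- *(c) $g^*(x)\le HU\alpha$ whenever $\Delta(x)\le\varrho$.*

*Proof.* Fix $x$, and write $P^*,\hat P$ for the two outcome laws. Let $u_y=2\langle\theta^*,\psi_y\rangle\in[-2B,2B]$. Then $P^*(y)\propto e^{-u_y}$ and $\hat P(y)\propto e^{-\hat u_y}$. Define

$$Q(x)=\sum_{y\text{ visible}}\frac{(u_y-\hat u_y)^2}{\alpha^2}+\sum_{y\text{ rare}}F(u_y),\qquad g^*=HQ\ge0 .$$

**Part (a).** Set

$$\xi'=\sqrt3\,(2\theta^*,-2R,0),\qquad\xi=\sqrt3\,(-2\theta^*/\bar B,\,0,\,1+2t/\bar B).$$

These vectors do not depend on $x$. They satisfy

$$\langle\xi',v_y\rangle=u_y-\hat u_y,\qquad\langle\xi,v_y\rangle=1+(2t-u_y)/\bar B,$$

with $\|\xi'\|^2\le24R^2$ and $\|\xi\|^2\le39(R/B)^2$.

A polynomial $\sum_ic_i\langle\xi,v\rangle^i$ equals $\langle(c_i\xi^{\otimes i})_i,\Upsilon(v)\rangle$. So the visible terms have a common weight vector of norm at most $24R^2/\alpha^2\le24L^4$. By Lemma A.3, the rare terms have a common weight vector of norm at most $234^n(R/B)^{2n}$.

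Since $n\ge2$, the two norms sum to at most $L^6$. Thus $g^*=g_{w^*}$ with

$$\|w^*\|\le HU\sqrt{2n+1}\,L^6\le L^8=W .$$

Since $\|\Psi\|\le1$, also $g^*\le W$.

**Part (b).** The claim is immediate if $Q(x)\ge1$. Otherwise every summand of $Q(x)$ is below 1.

- For visible $y$, we have $|u_y-\hat u_y|<\alpha$ and $\hat u_y\ge0$, so $|e^{-u_y}-e^{-\hat u_y}|\le2\alpha$.
- For rare $y$, Lemma A.3 gives $u_y>t$. Both $e^{-u_y}$ and $e^{-\hat u_y}$ are then at most $e^{-t}\le\alpha$.

The unnormalized weight vectors thus differ by at most $2U\alpha$ in $\ell_1$. For positive vectors $a,b$, the normalized laws are within total variation $\|a-b\|_1/\|b\|_1$. Here $\sum_ye^{-\hat u_y}\ge1$, so $\Delta(x)\le2U\alpha$.

**Part (c).** We have $\hat P(\hat y)\ge1/U$. So every visible $y$, including $\hat y$, has $\hat P(y)\ge e^{-3n}/U$. If $\Delta(x)\le\varrho$, then $|P^*(y)/\hat P(y)-1|\le\alpha^2/8$ for such $y$, and

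$$|u_y-\hat u_y|=\Big|\ln\frac{P^*(\hat y)}{\hat P(\hat y)}-\ln\frac{P^*(y)}{\hat P(y)}\Big|\le\frac{\alpha^2}2 .$$

Each visible summand is therefore at most $\alpha$. For rare $y$,

$$e^{-u_y}=\frac{P^*(y)}{P^*(\hat y)}\le\frac{\hat P(y)+\varrho}{\frac78\hat P(\hat y)}\le\frac87\big(e^{-3t}+U\varrho\big)\le e^{-2t}.$$

So $u_y\in[2t,2B]$, and $F(u_y)\le\alpha$. Summing gives $Q(x)\le U\alpha$. ∎

### B.2 Proof of Theorem 1

Condition on Phase I and on the event of Lemma B.1. By (1), $1/\varrho\le L^6$. Parts (a) and (c) of Lemma B.2, with Markov's inequality, give

$$\|g^*\|_\mu^2\le H^3U^2\alpha^2+\frac{W^2\|\Delta\|_\mu^2}{\varrho^2}\le H^3U^2\alpha^2+L^{30}\zeta .\tag{2}$$

**The learned penalty competes with the certificate.** Write $g_k=g_{w_k}$. Episode $K'+k$ is independent of $(w_k,\pi_k)$, so

$$\begin{aligned}
\langle\bar D_k,w_k-w^*\rangle&=\frac2\alpha\langle g_k,g_k-g^*\rangle_\mu+\hat J(\pi_k;g^*-g_k)\\
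&\ge\frac{\|g_k\|_\mu^2-\|g^*\|_\mu^2}\alpha+\hat J(\pi_k;g^*-g_k).
\end{aligned}$$

Apply Lemma A.1 with $\rho=W$ and $G=3HW/\alpha$. With probability at least $1-\delta/2$,

$$\frac1{K'}\sum_k\Big(\hat J(\pi_k;g^*-g_k)+\frac{\|g_k\|_\mu^2}\alpha\Big)\le\frac{\|g^*\|_\mu^2}\alpha+L^{18}\zeta .\tag{3}$$

Neither event involves a comparator. Work on both, and fix any $\pi$ with $C_\pi<\infty$.

**The learner's value.** By Lemma A.2, Lemma B.2(b) and the optimality of $\pi_k$,

$$\begin{aligned}
J(\pi_k;r)&\ge\hat J(\pi_k;r-g^*)-2H^2U\alpha\\
&\ge\hat J(\pi;r-g_k)-\hat J(\pi_k;g^*-g_k)-2H^2U\alpha .
\end{aligned}\tag{4}$$

**The comparator's value.** For any function $f$ of $x$, Cauchy–Schwarz gives $|J(\pi;f)|\le\sqrt{HC_\pi}\,\|f\|_\mu$. The sum of $r-g_k$ along an episode lies in an interval of length $3HW$. Lemma A.2 and the AM–GM inequality therefore give

$$\begin{aligned}
\hat J(\pi;r-g_k)&\ge J(\pi;r)-\sqrt{HC_\pi}\,\|g_k\|_\mu-3HW\sqrt{HC_\pi}\,\|\Delta\|_\mu\\
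&\ge J(\pi;r)-\frac{\|g_k\|_\mu^2}\alpha-\frac{HC_\pi\alpha}4-C_\pi L^{10}\sqrt\zeta .
\end{aligned}\tag{5}$$

**Combining the bounds.** Insert (5) into (4), average over $k$, and use (3) and (2):

$$\mathrm{SubOpt}_\pi(\tilde\pi)\le\alpha\Big(2H^2U+\frac{HC_\pi}4+H^3U^2\Big)+L^{31}\zeta+L^{18}\zeta+C_\pi L^{10}\sqrt\zeta .$$

The first term is at most $\frac{33}{64}C_\pi\epsilon$. By (1), each of the other three is at most $C_\pi/L\le C_\pi\epsilon/16$. The total is below $C_\pi\epsilon$.

**Computation.** Each $w_k$ is a linear combination of at most $2HK'$ vectors $\Psi(x)$. Evaluation and projection need only inner products between such vectors. Each inner product costs $\mathcal O(U^2(d+n))$ operations. Since $H,U\le\Gamma$ and $n\le K$, the running time follows. ∎

## Appendix C: Proof of Theorem 2

Let $m=\lceil B\rceil$. A state is a pair $(z^0,z^1)$ of vectors in $\{\pm1\}^m$. Under action $a$, success has reward 1 and feature $(1,z^a/\sqrt m)/\sqrt2$. Failure has reward 0 and feature 0.

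For $\mathbf s\in\{\pm1\}^m$, put $\theta^*=\frac B{\sqrt2}(\frac12,-\mathbf s/\sqrt m)$. Then $\|\theta^*\|\le B$, and choosing $z$ gives the success logit

$$\frac B2\Big(\frac12-\frac{\langle\mathbf s,z\rangle}m\Big).$$

The initial state contains $\mathbf s$ and a uniform vector $z$, in random order. The behavior policy chooses $z$. By Hoeffding's inequality, it fails with probability at most $e^{-m/32}+e^{-B/8}\le2e^{-B/32}$. Choosing $\mathbf s$ succeeds with probability at most $e^{-B/4}$.

Draw $\mathbf s$ uniformly. Except with probability $2Ke^{-B/32}$, the algorithm's input agrees with an idealized input of $K$ uniform vectors, all labeled as successes. That input is independent of $\mathbf s$.

Given the idealized input, a test state is a uniform pair, and the position of $\mathbf s$ is independent of the pair. The resulting policy picks that position with probability $1/2$. Hence

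$$\mathbb EJ(\tilde\pi;r)\le\tfrac12+e^{-B/4}+2Ke^{-B/32}.$$

Since $J(\mu;r)\ge1-2e^{-B/32}$, the claim holds on average over $\mathbf s$, and so for some $\mathbf s$. ∎

## Appendix D: Proofs of Theorems 3 and 4

### D.1 Preparation

Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. For $z=(\mathbf a,b)$, define the real number

$$\omega(z)=\frac{b-\langle\mathbf a,\mathbf s\rangle}q\in(-N,1).$$

Call an LWE sample *genuine*. Adding $q/2$ to its last coordinate, modulo $q$, produces a *decoy*. The value $\omega(z)$ is within $1/8$ of an integer for genuine samples, and within $1/8$ of a half-integer for decoys. The *band* of a decoy is $\lfloor\omega(z)\rfloor\in\{-N,\dots,0\}$.

**Lemma D.1.** *Let $N\ge7$ and $t\ge1$. There is a map $\varphi$ into the unit ball of $\mathbb R^{(2N+1)^2}$, independent of $\mathbf s$, with the following property. For each $\mathbf s$ and band $j$, some $\theta_{\mathbf s,j}$ of norm at most $160tN^2$ satisfies*

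$$\langle\theta_{\mathbf s,j},\varphi(z)\rangle\le-2t\ \text{ for genuine }z,\qquad\langle\theta_{\mathbf s,j},\varphi(z)\rangle\ge t\ \text{ for decoys in band }j .$$

*Proof.* Let $v=(\mathbf 1_N,\mathbf a/q,b/q)$ and $\varphi(z)=v\otimes v/(2N+1)$. Let

$$w=\big(-(j+\tfrac12)\mathbf 1_N/N,\,-\mathbf s,\,1\big).$$

Both $\|v\|^2$ and $\|w\|^2$ are at most $2N+1$, and $\langle w,v\rangle=\omega(z)-j-\frac12$. With $e_1$ the first basis vector, put

$$\theta_{\mathbf s,j}=32t(2N+1)\big(\tfrac1{16}e_1\otimes e_1-w\otimes w\big).$$

Its norm is at most $32t(2N+1)(2N+2)\le160tN^2$. The logit equals

$$32t\Big(\tfrac1{16}-\big(\omega(z)-j-\tfrac12\big)^2\Big).$$

The squared term is at least $9/64$ for genuine samples, and at most $1/64$ for decoys in band $j$. ∎

**The bandit.** A *block* is a list of $m$ independent samples. A state is a pair of blocks $(Z^0,Z^1)$. For a uniform bit $\iota$, block $Z^\iota$ is genuine and $Z^{1-\iota}$ consists of independent decoys.

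Choosing a block $(z_1,\dots,z_m)$ gives one of $m+1$ outcomes. Success has feature 0 and reward 1. Failure $i$ has feature $\varphi(z_i)$ and reward 0. The behavior policy chooses the genuine block. Set $B=R=160tN^2$.

Under $\theta_{\mathbf s,j}$, a genuine block fails with probability at most $me^{-2t}$. A block containing a decoy in band $j$ succeeds with probability at most $e^{-t}$.

### D.2 Proof of Theorem 3

Choose $\lambda>0$ with $\gamma_1<\lambda/(2+\lambda)<1-2\gamma_2$, and let $t=\lceil N^\lambda\rceil$. Then $B=\Theta(N^{2+\lambda})$. Hence $\ln K=o(t)$ and $B^{\gamma_2}\le N^{1-\Omega(1)}$.

Given an unknown source of samples, a distinguisher builds states as above, treating the source as genuine. It logs action $\iota$ with outcome success, and runs the offline algorithm on $K$ such episodes. It then builds a fresh state and accepts if the learned policy chooses $\iota$. Its running time is $\exp(N^{1-\Omega(1)})$.

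If the source is uniform, the fresh bit $\iota$ is independent of the state and the policy. The acceptance probability is exactly $1/2$.

Now let the source be LWE with secret $\mathbf s$, and let $\beta$ be the probability of choosing the decoy block. For every $j$ and $m\le N^2$, the simulated data are within total variation $Kme^{-2t}=o(1/N)$ of true data under $\theta_{\mathbf s,j}$. We show that each claimed guarantee forces $\beta\le\frac12-\Omega(1)$, uniformly in $\mathbf s$. This contradicts Assumption 4.1.

**Part 1.** Take $m=N^2$, and let $j$ be a most likely band. A decoy block misses it with probability at most $e^{-m/(N+1)}=o(1)$. The expected suboptimality under $\theta_{\mathbf s,j}$ is thus at least $\beta-o(1)$. So $\beta\le c+o(1)$.

**Part 2.** Take $m=1$. Let $\beta_j$ be the probability of choosing a decoy in band $j$. The expected suboptimality under $\theta_{\mathbf s,j}$ is at least $\beta_j-o(1/N)$. The simulation does not depend on $j$, so

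$$\beta=\sum_j\beta_j\le\frac{N+1}B+o(1)=o(1).$$

**Part 3.** Take $m$ and $j$ as in part 1, and let $H=2t+2$. Embed the bandit in the following MDP.

- With probability $1/2$, the initial state is a pair. Action $a$ then leads to the *corridor* state $Z^a$ at step 2.
- Otherwise the initial state is a *waiting* state $(Z,i)$, with $Z$ genuine and $i$ uniform in $\{2,\dots,H\}$. Whatever the actions, it persists until it becomes corridor state $Z$ at step $i$.
- In the corridor before step $H$, action 1 stays and action 0 leads to an absorbing state.
- At step $H$, corridor state $Z$ produces the bandit outcome of $Z$. All other features and rewards are zero.

Let $\mu$ be uniform. Let $\pi$ choose the genuine block at a pair and action 1 elsewhere. At pair and waiting states, the occupancy ratio is at most 2. Let $\nu$ be the law of a genuine block. In the corridor, at each step $h\ge2$,

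$$d_h^\pi(Z,1)\le\nu(Z),\qquad d_h^\mu(Z,1)\ge\frac{\nu(Z)}{4(H-1)} .$$

Hence $C_\pi\le4H$. Also $J(\pi;r)=1-o(1)$.

Under $\mu$, a decoy reaches step $H$ with probability at most $4^{-t}$. The distinguisher simulates uniform episodes and declares every final corridor outcome a success. The total variation error is at most $K(4^{-t}+me^{-2t})=o(1)$. It tests the first action on a fresh pair, as before. The expected suboptimality is at least $\beta/2-o(1)$, so $\beta\le2c+o(1)$. ∎

### D.3 Proof of Theorem 4

Use the bandit with $q=2$, no noise, $m=1$ and $t=N=\lfloor(B/160)^{1/3}\rfloor$. Let $\mathcal P_{\mathbf s}$ be the episode law with the outcome replaced by success. For every $j$, it is within total variation $e^{-2N}$ of the true law.

Let $\mathcal P_0$ make $(z^0,z^1,\iota)$ uniform, with outcome success. With $\chi_{\mathbf s}(z)=(-1)^{b+\langle\mathbf a,\mathbf s\rangle}$,

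$$\frac{d\mathcal P_{\mathbf s}}{d\mathcal P_0}-1=\chi_{\mathbf s}(z^\iota)-\chi_{\mathbf s}(z^{1-\iota})-\chi_{\mathbf s}(z^0)\chi_{\mathbf s}(z^1).$$

These functions have squared norm 3 in $L^2(\mathcal P_0)$ and are orthogonal for distinct secrets. By Bessel's inequality, a query's means under $\mathcal P_{\mathbf s}$ and $\mathcal P_0$ differ by more than $\frac122^{-N/4}$ for at most $12\cdot2^{N/2}$ secrets.

Fix the algorithm's randomness, and answer its at most $2^{N/4}$ queries using $\mathcal P_0$. Add one more query: the probability that its output policy agrees with the logged action. This query has mean $1/2$ under $\mathcal P_0$.

For all but an $\mathcal O(2^{-N/4})$ fraction of secrets, every answer is valid at tolerance $2^{-N/4}$ for every $j$, and the policy chooses the decoy with probability $\frac12-o(1)$. For the remaining secrets, under any valid oracle, the suboptimality is at least $-e^{-2N}$.

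Average over the secret, a uniform band $j$, and the algorithm's randomness. The expected suboptimality is at least

$$\frac{1/2-o(1)}{N+1}>\frac1B .$$

Since $N=\Theta(B^{1/3})$, the theorem follows. ∎

## Appendix E: Proof of Theorem 5

The density of $\sigma_p$ lies between $\frac12e^{-|u|^p}$ and $e^{-|u|^p}$. So $\sigma_p$ is 1-Lipschitz, and $\sigma_p(-t)\le e^{-t^p}$ for $t\ge1$.

**Upper bound.** The new parameters satisfy $n\sqrt{t/\bar B}\ge\ell$ and $B\le t^{2p+1}/4\le n^3/4$. Lemma A.3, (1) and Lemma B.2(a) therefore hold as before. Section B.2 uses the link only through Lemma B.1 and Lemma B.2(b,c), which we now verify.

*Lemma B.1.* Let $f(x)=\phi(x,1)-\phi(x,2)$ and $z_\theta(x)=\langle\theta,f(x)\rangle$. In Phase I, descend along

$$\sum_h\big(P_\theta(1\mid x_h)-\mathbb 1\{y_h=1\}\big)f(x_h).$$

This vector has norm at most $2H$. It is an unbiased gradient of the convex function

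$$\mathcal E(\theta)=\mathbb E_\mu\sum_h\int_{z_{\theta^*}(x_h)}^{z_\theta(x_h)}\big(\sigma_p(v)-\sigma_p(z_{\theta^*}(x_h))\big)\,dv .$$

Lemma A.1 gives $\mathcal E(\hat\theta)\le8RH\zeta$. Inserting the factor $\sigma_p'(v)\le1$ in the integral shows that $\mathcal E(\hat\theta)\ge\frac12\|\Delta\|_\mu^2$. So $\|\Delta\|_\mu^2\le16RH\zeta$.

*Lemma B.2(b).* For the outcome $y\ne\hat y$, we have $\Delta(x)=|\sigma_p(u_y)-\sigma_p(\hat u_y)|$. Suppose $Q(x)<1$. If $y$ is visible, then $\Delta(x)\le|u_y-\hat u_y|\le\alpha$. If $y$ is rare, then $u_y,\hat u_y>t$, so $\Delta(x)\le e^{-t^p}\le\alpha$.

*Lemma B.2(c).* The density is at least $\frac12e^{-n}$ on $[-4t,4t]$. Suppose $\Delta(x)\le\varrho$. If $\hat u_y\in[0,3t]$, this forces $|u_y-\hat u_y|\le\alpha^2$. If $\hat u_y>3t$, it forces $u_y\ge2t$. In both cases $Q(x)\le\alpha$.

**Lower bound.** Repeat part 2 of Theorem 3 with $t=\lceil N^{1/p}\rceil$. By Lemma D.1, a genuine sample fails, and a decoy in band $j$ succeeds, each with probability at most $e^{-t^p}\le e^{-N}$.

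Here $B=\Theta(N^{2+1/p})$. For $\gamma<p/(2p+1)$, the running time and the number of episodes read are therefore at most $\exp(N^{1-\Omega(1)})$. The simulation error is again $o(1/N)$, and the same distinguisher contradicts Assumption 4.1. ∎
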